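# Trading Codewords for Hash Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In codeword-based hashing, each class owns $S$ codewords, and a sample is assigned to the class whose codeword is nearest to the sample's $B$-bit hash code. We determine how many bits a model with one codeword per class needs, in the worst case, to do exactly the same work. For a fixed number of classes, $S\ge2$ and $\log B\ge K_0\log^4S$, where $K_0$ is a constant, preserving all decisions takes $B^{\Theta(S^2\log B)}$ bits. In the same range, the two-class nearest-codeword rule has worst-case threshold degree $\Theta(S^2\log B)$. The lower bound on length persists when a hash function with linear bits is designed for one fixed problem. For each fixed $S\ge2$, preserving the ranking of all possible classes takes $2^{\Theta(B/\log B)}$ bits. The lower bounds for preserving all decisions and all rankings also hold for real embeddings of unlimited precision.

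## 1 Introduction

Large collections of images and documents are often searched through short binary codes, which are cheap to store and compare. In the \*Supervised Hash Learning (\*SHL) framework of Huang, Georgiopoulos and Anagnostopoulos [1], each bit is produced by a Support Vector Machine (SVM), and the resulting code is decoded to the nearest of several learned codewords. The first version of the framework [2] has one codeword per class. The later version allows $S$ of them and reports high accuracy at short code lengths.

This raises a basic question about the model. Can the additional codewords do anything that a moderately longer code cannot? In this paper, we determine the worst-case exchange rate between the two resources, up to a constant in the exponent.

First, fix the number of classes and let $S\ge2$ and $\log B\ge K_0\log^4S$. Then reproducing all decisions with one codeword per class takes $B^{\Theta(S^2\log B)}$ bits. The quadratic exponent is specific to nearest-codeword decoding. Testing whether one of $S$ codewords lies within a given radius needs polynomials of degree only $O(S\log S\log B)$ [3], [4]. Deciding which of two classes is nearer turns out to need degree $\Theta(S^2\log B)$.

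Second, in the same range, retraining does not avoid this cost. There is one problem, solved by $B$ linear bits and $S$ codewords per class, on which every correct single-codeword model needs $B^{\Omega(S^2\log B)}$ linear bits. A matching upper bound holds for any kernel, provided that the original SVM outputs have magnitude between $1$ and $B$.

Third, retrieval is far more demanding than classification. For each fixed $S\ge2$, reproducing the ranking of all possible classes takes $2^{\Theta(B/\log B)}$ bits.

Sec. 2 reviews earlier work, and Sec. 3 formulates the problem. Sec. 4 constructs the single-codeword models. Sec. 5 shows that they are optimal and states the main theorems. Detailed proofs are in the appendices.

## 2 Related Work

The relevant literature concerns three subjects: prototype models, polynomial threshold functions and embedding dimension.

Codeword models descend from error-correcting output codes [5]. Hajnal, Liu and Turán [6] studied nearest-prototype rules as representations of Boolean functions and related them to the max-plus threshold functions of Hansen and Podolskii [7]. DiCicco, Podolskii and Reichman [8] showed that linearly many Hamming prototypes can compute a function with no polynomial-size depth-two majority circuit. That separation does not determine the cost of a few prototypes.

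As for polynomials, Beigel, Reingold and Spielman [3] used Newman's rational approximation [9] to represent an intersection of $S$ majorities on $B$ bits in degree $O(S\log S\log B)$. Klivans, O'Donnell and Servedio [4] turned this into a learning algorithm. Applied to the $S^2$ comparisons in a nearest-codeword rule, the method gives degree $O(S^2\log S\log B)$. We remove the factor $\log S$ by summing over orderings, with weights resembling those of the Mallows model [10]. Sherstov proved the tight bound $\Omega(\log B)$ for two majorities [11] and developed lower bounds for larger disjunctions [12]. By [3], no reduction from an intersection of $S$ majorities can give degree quadratic in $S$.

Dimension limits of single-vector retrieval are studied in [13], [14]. Jayaram [15] separates multi-vector from single-vector embeddings for the approximation of similarity values, whereas our ranking result constrains only their order. We pass from degree to dimension through Forster's theorem [16] and the pattern matrix method [17], [18]. The logarithm in our ranking bound reflects the slow rate of polynomial approximation with weight $e^{-|x|}$ [19]. For halfspaces with large weights, Bun and Juvekar [20] recently showed that one intersection can raise the dimension exponentially. Hamming comparisons have small weights, so that result does not apply here.

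Finally, the closest result is that of Bun, Mande and Thaler [21], who proved that intersections of two majorities need dimension $B^{\Theta(\log B)}$. This essentially settles our decision problem for constant $S$, and our Lemma 3 is a local version of their argument and of [11]. The new part of our decision lower bound is the reduction from $2S$ codewords to three, which gains a factor of order $S^2$.

## 3 Formulation

Let $\mathbb H^B=\{-1,1\}^B$ and $\mathbb N_k=\{1,\dots,k\}$. Logarithms are natural unless marked otherwise, and $\operatorname{sgn}0=1$. The Hamming distance $d_H$ satisfies $\langle h,\mu\rangle=B-2d_H(h,\mu)$. The number of classes $C\ge2$ is fixed. Implied constants may depend on $C$ and, in statements about rankings, on $S$.

A sample $x\in\mathcal X$ has the hash code $h(x)=(\operatorname{sgn}f_b(x))_{b\in\mathbb N_B}$. The $f_b$ belong to a vector space $\mathcal F$ of functions that contains the constants. In [1], this space is spanned by the constants and the base kernel spaces. The bits are *linear* if the $f_b$ are affine.

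A codebook is $\mathcal M=(M_1,\dots,M_C)$, where $M_c\in(\mathbb H^B)^S$. Put $d_H(h,M_c)=\min_{\mu\in M_c}d_H(h,\mu)$. Class $c$ *wins* if this distance is strictly smaller for $c$ than for every other class.

**Definition 1.** A *decision-preserving re-encoding* of length $B'$ consists of maps $h\mapsto h'\in\mathbb H^{B'}$ and $\mathcal M\mapsto(\mu'_1,\dots,\mu'_C)\in(\mathbb H^{B'})^C$ such that, for all $h$ and $\mathcal M$, a class that wins before re-encoding also wins afterwards. The least such length is $\beta_{\rm dec}(B,S)$.

**Definition 2.** A *ranking-preserving re-encoding* of length $B'$ consists of maps $h\mapsto h'\in\mathbb H^{B'}$ and $M\mapsto\mu'(M)\in\mathbb H^{B'}$ such that, for all $h$ and all $M,\tilde M\in(\mathbb H^B)^S$,
$$d_H(h,M)<d_H(h,\tilde M)\ \Longrightarrow\ d_H(h',\mu'(M))<d_H(h',\mu'(\tilde M)).$$
The least such length is $\beta_{\rm rank}(B,S)$.

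In Definition 2, each class is re-encoded without knowledge of its competitors. A *real* re-encoding of either kind uses vectors in $\mathbb R^{B'}$, with larger inner product in place of smaller distance.

For a polynomial $P=\sum_\alpha\hat P(\alpha)x^\alpha$, we use the norms
$$\|P\|_\rho=\sum_\alpha|\hat P(\alpha)|\rho^{|\alpha|},\qquad |\alpha|=\sum_i\alpha_i.$$
For a set $T$ of variables, $|\alpha_T|=\sum_{i\in T}\alpha_i$.

## 4 Re-encoding Algorithm

The algorithm expresses class scores as polynomials in the inner products $a_i=\langle h,\mu_i\rangle$, $i\in\mathbb N_N$, and then samples their monomials. The next proposition describes the sampling step. It also applies to a single polynomial.

**Proposition 1.** *Let $P_1,\dots,P_C$ have degree at most $d$, let $Z=\sum_c\|P_c\|_B$ and let $0<\epsilon\le Z$. There are maps $h\mapsto h'$ and $(\mu_i)_i\mapsto(\mu'_c)_c$ to binary words of length $B'=O(NBZ^2/\epsilon^2)$ such that, for all inputs and all $c$,*
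$$\left|\tfrac{Z}{B'}\langle h',\mu'_c\rangle-P_c(a)\right|\le\epsilon .$$
*Each bit of $h'$ is a product of at most $d$ bits of $h$.*

**Scores for decisions:** Let $N=CS$ and $r(x)=\prod_{j=0}^{\lceil\log_22B\rceil}(x+2^j)^2$. For an ordering $\pi$ of all $N$ codewords, define
$$w(\pi)=\prod_{i<j}r\big(a_{\pi(i)}-a_{\pi(j)}\big),\qquad P_c=\sum_{\pi:\ \pi(1)\text{ is in class }c}w(\pi).\tag{1}$$

**Proposition 2.** *The polynomials (1) have degree $O(S^2\log B)$ and satisfy $\|P_c\|_B\le B^{O(S^2\log B)}$. If class $c$ wins, then $P_c\ge P_{c'}+7/8$ for all $c'\ne c$.*

**Scores for rankings:** Here the score of a class may involve only its own $S$ inner products.

**Proposition 3.** *Fix $S$. For large $B$, there are $\tau=\Theta(1/\log B)$ and a polynomial $P$ with $\|P\|_B\le e^{O(\tau B)}$ such that*
$$\left|P(a)-e^{\tau\max a}\right|\le\tfrac\tau2\,e^{\tau\max a}\qquad\text{for all }a\in[-B,B]^S.$$

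**Returning to SVM bits:** Products of bits can be replaced by bits of the original type.

**Proposition 4.** *Suppose that $1\le|f_b|\le B$ on $\mathcal X$ for all $b$. Let $d\ge1$ and $0<\epsilon\le1/4$. There is $\epsilon'>0$ such that every product of at most $d$ bits is within $\epsilon$, on $\mathcal X$, of $\epsilon'$ times a sum of at most $\epsilon^{-1}(B\log(d/\epsilon))^{O(d)}$ terms $\pm\operatorname{sgn}g$ with $g\in\mathcal F$.*

The four propositions are proved in Appendix B.

## 5 Insights to Code Length

For two classes, the decision compares two maxima. We show that a polynomial making this comparison must become very small when three codewords nearly tie. We then show that a polynomial of low degree cannot be that small at all such ties. Two definitions are needed.

**Definition 3.** A polynomial $P$ in $x=(a_1,\dots,a_p,b_1,\dots,b_q)$ is *$(p,q,\rho)$-admissible* if, at all integer points with $\|x\|_\infty\le\rho$,
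$$\max a>\max b\Rightarrow P(x)\ge-1,\qquad\max a<\max b\Rightarrow P(x)\le1.$$
It is *shift-invariant* if $P(x+t\mathbf 1)=P(x)$ identically.

**Definition 4.** The *local degree* of $P\ne0$ at radius $\rho$ is $\deg_\rho P=\rho\frac{d}{d\rho}\log\|P\|_\rho$.

Since $\log\|P\|_\rho$ is convex in $\log\rho$, the local degree is nondecreasing in $\rho$. It is at most $\deg P$, and for $\sigma<\rho$,
$$(\rho/\sigma)^{\deg_\sigma P}\le\|P\|_\rho/\|P\|_\sigma\le(\rho/\sigma)^{\deg_\rho P}.\tag{2}$$

The first lemma says that a shift-invariant polynomial has a significant monomial with uneven exponents. Roughly, deleting a suitable fraction $\delta$ of the variables removes a fraction $2\delta$ of its degree. This factor $2$ becomes the exponent in $S^2$.

**Lemma 1.** *Let $H\neq0$ be shift-invariant, of degree at most $m$, in $N\le m$ variables. Let $\sigma>0$, and let $\lambda_i\in\{\frac12,\frac32,\dots\}$ satisfy $\sum_i\lambda_i\le3m$. Then some $\alpha$ satisfies*
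$$|\hat H(\alpha)|\sigma^{|\alpha|}\ge e^{-O(m)}\|H\|_\sigma,\qquad\sum_{i:\,\alpha_i<\lambda_i}\alpha_i\le\frac m2+\frac14\sum_i\lambda_i.$$

The second lemma turns such a monomial into a smaller instance.

**Lemma 2.** *Fix $\Gamma>0$ and let $R$ be sufficiently large in terms of $\Gamma$. Let $P\ne0$ be shift-invariant and $(p,q,\rho)$-admissible, with $\deg P\le d$, $\deg_\rho P\le m$ and $p+q\le m$. Suppose that $\sigma=\rho/R$ is an integer, $\sigma\ge2d^2$, and*
$$|\alpha|\le m+1,\qquad|\hat P(\alpha)|\sigma^{|\alpha|}\ge e^{-\Gamma m}\|P\|_\sigma.\tag{3}$$
*Let $T$ consist of $p'\ge1$ of the $a$-variables and $q'\ge1$ of the $b$-variables. Then there is a shift-invariant $(p',q',\rho/R^2)$-admissible $P'$ of degree at most $d$ with*
$$\deg_{\rho/R^2}P'\le|\alpha_T|+O_\Gamma(m/\log R),\qquad\|P'\|_{\rho/R^2}\ge R^{-4m}\|P\|_\rho.$$

Repeating this reduction leads to three variables, which the next lemma handles. Lemma 4 is the outcome.

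**Lemma 3.** *For large $\rho$, every nonzero shift-invariant $(2,1,\rho)$-admissible $P$ with $\deg_\rho P\le\frac1{100}\log\rho$ satisfies $\|P\|_\rho\le\exp(\log^2\rho)$.*

**Lemma 4.** *There are absolute constants $\gamma>0$ and $K\in\mathbb N$ with the following property. Let $S\ge2$, $\log n\ge K\log^4S$ and $d=\lfloor\gamma S^2\log n\rfloor$. Then every $(S,S,n)$-admissible $P$ of degree at most $d$ satisfies $\|P\|_n\le n^{Kd}$.*

Rankings require a separate lemma.

**Lemma 5.** *There is $\gamma'>0$ such that the following holds for large integers $n$ and $d=\lfloor\gamma'n/\log n\rfloor$. Let $G:\{-n,\dots,n\}^2\to\mathbb R$ satisfy $G(a,b)\le G(a',b')$ whenever $\max(a,b)<\max(a',b')$. If $G$ is uniformly within $\epsilon>0$ of a polynomial of degree at most $d$, then*
$$G(n,n)-G(-n,-n)\le e^{41d}\epsilon.$$

The lemmas are proved in Appendices C–G. We can now state the main results.

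**Theorem 6 (decisions).** *For each $C\ge2$ there is $K_0$ such that, whenever $S\ge2$ and $\log B\ge K_0\log^4S$,*
$$\beta_{\rm dec}(B,S)=B^{\Theta(S^2\log B)}.$$
*The lower bound also holds for real re-encodings. For $C=2$, the least degree of a polynomial in $h$ that is positive where class 1 wins and negative where class 2 wins is $\Theta(S^2\log B)$ for the worst codebook.*

**Theorem 7 (one fixed problem).** *Let $C$, $S$ and $B$ be as in Theorem 6.*

*(i) Consider any model with $S$ codewords per class and $f_1,\dots,f_B\in\mathcal F$ such that $1\le|f_b|\le B$ on $\mathcal X$. Some model with one codeword per class and $B^{O(S^2\log B)}$ bits from $\mathcal F$ preserves all its winners.*

*(ii) There is such a model, with linear bits on a finite set $\mathcal X$ and a winner at every point, for which every single-codeword model with linear bits and the same winners has $B^{\Omega(S^2\log B)}$ bits.*

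**Theorem 8 (rankings).** *For each fixed $S\ge2$, as $B\to\infty$,*
$$\beta_{\rm rank}(B,S)=2^{\Theta(B/\log B)}.$$
*The lower bound also holds for real re-encodings.*

The theorems are proved in Appendix H.

## 6 Conclusions

In the worst case, multiple codewords cannot be replaced by a polynomially longer hash code. In the range of Theorem 6, their worth for decisions is quasi-polynomial in $B$, with an exponent quadratic in $S$. For rankings, a second codeword is already worth a nearly exponential number of bits.

These results concern exact representation, and they make no claim about what a particular training procedure finds. The dependence on a growing number of classes remains open, as does the exchange rate when $S$ is as large as a power of $B$.

## Appendix A: Two Standard Estimates

Let $H$ have degree at most $m$ in $N$ variables. It has at most $2^{m+N}$ monomials. We claim that
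$$\|H\|_\sigma\le e^{O(m+N)}\sup_{I^N}|H|\qquad\text{for }I=[-\sigma,\sigma]\text{ or }I=[\sigma,2\sigma].\tag{4}$$
Expand $H$ in products of the Chebyshev polynomials of $I$. By orthogonality, each coefficient is at most $2^N\sup_{I^N}|H|$ in magnitude. By the three-term recurrence, the $j$-th Chebyshev polynomial of $I$ has $\|\cdot\|_\sigma\le11^j$. This proves (4).

If $\sigma\ge2(\deg H)^2$ is a positive integer, then also
$$\|H\|_\sigma\le e^{O(m+N)}\max\{|H(y)|:y\in\mathbb Z^N\cap[\sigma,2\sigma]^N\}.\tag{5}$$
Indeed, in one variable Markov's inequality gives $\sup|H'|\le2(\deg H)^2\sigma^{-1}\sup|H|\le\sup|H|$ on $[\sigma,2\sigma]$. Rounding a maximizer to the nearest integer therefore loses at most a factor $2$. Do this one variable at a time and apply (4).

## Appendix B: Proofs of Propositions 1–4

*Proof of Proposition 1.* Generate one new coordinate as follows. Draw $(c,\alpha)$ with probability $|\hat P_c(\alpha)|B^{|\alpha|}/Z$. For each factor $a_i$ of $a^\alpha$, draw an independent uniform position $b\in\mathbb N_B$. The new bit of $h'$ is the product of the chosen $h_b$. The new bit of $\mu'_c$ is $\operatorname{sgn}\hat P_c(\alpha)$ times the product of the chosen $\mu_{i,b}$. Every other class receives an independent fair sign.

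For each class $c$, the product of its new bit and the new bit of $h'$ has mean $P_c(a)/Z$. Take $B'$ independent coordinates. Hoeffding's inequality and a union bound over the $C2^{B(N+1)}$ cases finish the proof. ∎

*Proof of Proposition 2.* Each $w(\pi)$ is a product of $O(N^2\log B)$ affine factors with $\|\cdot\|_B\le6B$, and there are $N!$ orderings. This gives the degree and norm bounds.

We have $r\ge0$ everywhere and $r\ge1$ on $[0,\infty)$. For $1\le x\le2B$, every ratio $|2^j-x|/(2^j+x)$ is at most $1$, and one of them is at most $1/3$. Hence $r(-x)\le r(x)/9$.

Suppose that $c$ wins and that $\pi(1)$ is not in class $c$. Let $j>1$ be the first position holding a maximal inner product. The codeword there belongs to class $c$. Move it to the front to obtain $\pi'$. It passes $j-1$ strictly smaller entries, so $w(\pi)\le9^{-(j-1)}w(\pi')$. The pair $(\pi',j)$ determines $\pi$, and therefore
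$$\sum_{c'\ne c}P_{c'}\le P_c\sum_{j\ge2}9^{-(j-1)}=P_c/8.$$
A decreasing ordering shows that $P_c\ge1$. ∎

*Proof of Proposition 3.* A bar denotes the mean of the coordinates. For nonempty $T\subseteq\mathbb N_S$, put $g_T(x)=\exp(\min x-\bar x-|\bar x|)$ on $\mathbb R^T$. Inclusion–exclusion gives
$$e^{\tau\max a}=\sum_{T\ne\emptyset}(-1)^{|T|+1}e^{\tau\bar a_T}\,g_T\big(\tau(a_T-\bar a_T\mathbf 1)\big).\tag{6}$$
The function $g_T$ is Lipschitz and integrable. Let $\Lambda=(\log B)/(16S)$. Convolve $g_T$, at scale $1/\Lambda$, with a fixed Schwartz function of integral one and spectrum in $[-1,1]^T$. This yields, uniformly in $x$,
$$g_T(x)=\int_{[-\Lambda,\Lambda]^T}\phi(\xi)e^{i\langle\xi,x\rangle}d\xi+O(1/\Lambda),\qquad|\phi|=O(1).$$

Write $\exp(iy\operatorname{artanh}z)=\sum_kp_k(y)z^k$, where $p_k$ is a polynomial of degree at most $k$. On the unit disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$. Cauchy's estimate thus gives $|p_k(y)|\le e^{|y|}$ for real $y$.

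Take $y=x_s/(2S)$ and $z=\tanh(2S\xi_s)$, so that $1-|z|\ge B^{-1/4}$. Truncation at $k\le\sqrt B$ approximates $e^{i\xi_sx_s}$ within $e^{|y|}B^{1/4}e^{-B^{1/4}}$. Multiplying over $s$, integrating and taking real parts gives a polynomial $Q_T$ of degree at most $S\sqrt B$ with
$$|Q_T(x)-g_T(x)|\le\frac{K_S}{\log B}\,e^{\|x\|_1/(2S)},$$
where $K_S$ depends only on $S$.

When $\bar x=0$, we have $\|x\|_1\le2S\max x$. Replacing each $g_T$ in (6) by $Q_T$ therefore causes an error of at most $2^SK_Se^{\tau\max a}/\log B$. Set $\tau=2^{S+2}K_S/\log B$, which makes the relative error at most $\tau/4$.

Now replace each $e^{\tau\bar a_T}$ by its Taylor polynomial of degree $\lceil20\tau B\rceil$. On the cube, its error is at most $e^{-10\tau B}$, and the factor $Q_T$ is at most $2e^{2\tau B}$ in magnitude. The additional relative error is below $\tau/4$ for large $B$. The resulting polynomial has degree $O(\tau B)$ and is bounded by $2e^{\tau B}$ on the cube, so (4) bounds its norm. ∎

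*Proof of Proposition 4.* We pass through cosines, as in Barron [22]. The expected majority of an odd number $m$ of independent signs with mean $y$ is a polynomial in $y$ of degree at most $m$. On $[-1,1]$, it is bounded by $1$ and is within $2e^{-my^2/2}$ of $\operatorname{sgn}y$. Substitute $y=\sin(\pi f_b/(2B))$, which has the sign of $f_b$ and magnitude at least $1/B$. A choice $m=O(B^2\log(d/\epsilon))$ approximates each bit within $\epsilon/(2d)$.

A product of at most $d$ bits is then within $\epsilon/2$ of a trigonometric polynomial bounded by $1$. This is a sum of at most $(2m+1)^d$ terms $A\cos(g+\varphi)$, where $|A|\le1$, $g\in\mathcal F$ and $|g|\le2dm$.

Put $\epsilon'=\epsilon/(4(2m+1)^d)$. Cut the range of $g$ into half-open intervals of length $\epsilon'$. On each, replace the term by the multiple of $2\epsilon'$ nearest to its value at the left endpoint. The error is at most $2\epsilon'$. The resulting step function is $\epsilon'$ times a sum of $O(dm/\epsilon')$ terms of the form $\pm\operatorname{sgn}(g-\theta)$ or $\pm\operatorname{sgn}1$. Summing over the cosines proves the claim. ∎

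## Appendix C: Proof of Lemma 1

We use a weighted form of the classical $\mathfrak{sl}_2$ commutator argument (see [23]). By rescaling, assume $\sigma=1$. Make the monomials orthogonal, with
$$\langle x^\alpha,x^\alpha\rangle=w_\alpha=\prod_i\left|\binom{\lambda_i}{\alpha_i}\right|^{-1}.$$

For $\lambda\in\{\frac12,\frac32,\dots\}$, the $k$-th smallest of the numbers $|\lambda-l|$, $0\le l<j$, is at least $k/4$. Also $|\lambda-l|\le\lceil\lambda\rceil+l$. Hence $4^{-j}\le|\binom\lambda j|\le2^{\lambda+j}$, and $|\log w_\alpha|=O(m)$ whenever $|\alpha|\le m$.

The adjoint of $\partial_i$ sends $x^\alpha$ to $|\lambda_i-\alpha_i|\,x_ix^\alpha$. Let $A=\sum_i\partial_i$. Operators in different variables commute, so $AA^*-A^*A$ is diagonal, with entries
$$e(\alpha)=\sum_i\Big((\alpha_i+1)|\lambda_i-\alpha_i|-\alpha_i|\lambda_i-\alpha_i+1|\Big).$$
The $i$-th summand equals $\lambda_i-2\alpha_i$ if $\alpha_i<\lambda_i$. Otherwise it equals $\frac12$ or $2\alpha_i-\lambda_i$, and so is at most $2\alpha_i$. For $|\alpha|\le m$, it follows that
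$$e(\alpha)\le\sum_i\lambda_i+2m-4\sum_{i:\,\alpha_i<\lambda_i}\alpha_i\le5m.\tag{7}$$

Shift invariance means $AH=0$. Therefore
$$\sum_\alpha e(\alpha)w_\alpha\hat H(\alpha)^2=\langle A^*H,A^*H\rangle\ge0.$$
Every negative $e(\alpha)$ is at most $-\frac12$. Thus the indices with $e(\alpha)\ge0$ carry at least a fraction $1/(10m+1)$ of $\sum_\alpha w_\alpha\hat H(\alpha)^2$. There are at most $4^m$ indices, so one with $e(\alpha)\ge0$ has $|\hat H(\alpha)|\ge e^{-O(m)}\|H\|_1$. For this index, (7) gives the second assertion. ∎

## Appendix D: Proof of Lemma 2

Constants here may depend on $\Gamma$. Put $V=\|P\|_\sigma$. By (2), $\|P\|_\rho\le R^mV$ and $\|P\|_{2\sigma}\le2^mV$.

Fix $i\in T$ and let $P^0=P|_{x_i=0}$, so that $P(x)=P^0(x-x_i\mathbf 1)$. Under this substitution, a monomial $x^\beta$ produces monomials of the same total degree and of $T$-degree at least $|\beta_T|$. Their coefficients are at most $2^{|\beta|}$ in magnitude. By (3), some $\beta$ therefore satisfies
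$$|\beta|=|\alpha|,\qquad|\beta_T|\le|\alpha_T|,\qquad|\hat P^0(\beta)|\sigma^{|\beta|}\ge e^{-O(m)}V.$$

Let $W$ be the complement of $T$. Let $H(x_W)$ be $\sigma^{|\beta_T|}$ times the coefficient of $x_T^{\beta_T}$ in $P^0$, and let $H_0$ be its part of degree at most $3m$. Then $\|H_0\|_\sigma\ge e^{-O(m)}V$. Applying (5) to $H_0(-x_W)$ gives an integer point $y\in[-2\sigma,-\sigma]^W$ with $|H_0(y)|\ge e^{-O(m)}V$. Moreover,
$$|H(y)-H_0(y)|\le(2/R)^{3m}\|P\|_\rho\le(8/R^2)^mV.$$
For large $R$, we conclude that $|H(y)|\ge e^{-O(m)}V$.

Define $P'(x_T)=P^0(x_T-x_i\mathbf 1,y)$. It is shift-invariant and has degree at most $d$. If $\|x_T\|_\infty\le\sigma/R$, then all entries of $x_T-x_i\mathbf 1$ lie in $(-\sigma,\sigma)$ and exceed all entries of $y$. Both maxima are thus attained in $T$, and $P'$ is admissible.

Finally, $P'$ contains all terms of $P^0(\cdot,y)$, as one sees by setting $x_i=0$. Consequently,
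$$\|P'\|_{\sigma/R}\ge e^{-O(m)}R^{-|\alpha_T|}V,\qquad\|P'\|_\sigma\le\|P\|_{2\sigma}\le2^mV.$$
The local degree bound follows from (2). The norm bound follows from $|\alpha_T|\le m+1$ and $V\ge R^{-m}\|P\|_\rho$. ∎

## Appendix E: Proof of Lemma 3

Put $m=\frac1{100}\log\rho$, $V=\rho^{-m}\|P\|_\rho$ and $\epsilon=\rho^{-2m}V$. Let $Q(a_1,a_2)=P(a_1,a_2,0)$. Shift invariance and (2) give $\|Q\|_2\ge\|P\|_1\ge V$.

Let $H$ be the part of $Q$ of degree at most $6m$. Then $\|Q-H\|_{\sqrt\rho}\le\epsilon$. Set $G=H+1+\epsilon$. At integer points of $[-\sqrt\rho,\sqrt\rho]^2$, we have $G\ge0$ if some coordinate is positive, and $G\le2+2\epsilon$ if both are negative.

We use a signed measure on a geometric progression, as in [11], [21]. Let $J=\lfloor6m\rfloor+1$ and $X=\{16^{2j}:0\le j<J\}$. For $x\in X\cup(-X)$, define
$$\psi(x)=\frac{\prod_{j=0}^{J-2}(x-16^{2j+1})}{D'(x)},\qquad D(x)=\prod_{y\in X}(x^2-y^2).$$
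By Lagrange interpolation, $\psi$ annihilates polynomials of degree below $J$. Along $X$, its numerator and denominator both alternate in sign and are positive at the largest point. Hence $\psi>0$ on $X$. For $x\in X$,
$$\frac{\psi(x)}{|\psi(-x)|}\ge\prod_{k\ge1\text{ odd}}\left(\frac{1-16^{-k}}{1+16^{-k}}\right)^2\ge1-4\sum_{k\ge1\text{ odd}}16^{-k}>\eta:=\frac1{\sqrt2}.$$

Scale $\psi$ so that its restriction $\nu$ to $X$ is a probability measure, and let $\check\nu$ be the reflection of $\nu$. On polynomials of degree below $J$, the measure $\check\nu+\eta\nu$ agrees with $\check\nu+\eta\nu-\eta\psi$. The latter is nonnegative, is supported on $-X$, and has mass $1+\eta$. By reflection, $\nu+\eta\check\nu$ agrees on these polynomials with a nonnegative measure on $X$. Since $2\eta^2=1$,
$$(\check\nu+\eta\nu)^{\otimes2}=\tfrac12\nu\otimes\nu+\eta(\nu+\eta\check\nu)\otimes\check\nu+\eta\,\check\nu\otimes(\nu+\eta\check\nu).$$

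Integrate $G(s_1a_1,s_2a_2)$ against this identity, where $s_1,s_2$ are integers in $[2J^2,4J^2]$. All points involved are in range, because $4J^2\,256^{6m}\le\sqrt\rho$ for large $\rho$. The left side contributes at most $6(1+\epsilon)$, and the last two terms contribute nonnegative amounts. If $x_0$ is the heaviest atom of $\nu$, then
$$0\le G(s_1x_0,s_2x_0)\le12J^2(1+\epsilon).$$
Apply (5) in the variables $s_1,s_2$. It gives $V-\epsilon\le\|H\|_2\le e^{O(m)}(1+\epsilon)$. As $\epsilon=\rho^{-2m}V$ and $\rho$ is large, $V\le e^{O(m)}$. Hence $\|P\|_\rho\le\rho^{2m}\le\exp(\log^2\rho)$. ∎

## Appendix F: Proof of Lemma 4

Let $\delta_0=1/(8\log S)$ and $R=\lceil\exp(K_1\log^2S)\rceil$, where the absolute constant $K_1$ is large enough for the applications of Lemma 2 below. We will choose $\gamma$ small and then $K$ large. Let $\rho_0$ be the largest power of $R$ not exceeding $n/3$.

Assume first that $P\ne0$ is shift-invariant and $(S,S,\rho_0)$-admissible. We construct successive shift-invariant $(p,q,\rho)$-admissible polynomials of degree at most $d$ and local degree at most $m=\kappa pq$. Initially $p=q=S$, $\rho=\rho_0$ and $\kappa=d/S^2$. The parameter $\kappa$ never decreases, so for large $K$ we always have $N=p+q\le m/\log R$. We verify below that all radii exceed $\sqrt n\ge2d^2$.

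**One step.** Suppose that $\max(p,q)\ge16$, and put
$$\delta=\max\{\delta_0,\ 4/\max(p,q)\}\le1/4.$$
Give each $a$-variable the weight $\omega_i=1/p$ and each $b$-variable the weight $\omega_i=1/q$. We find $\alpha$ satisfying (3) with an absolute $\Gamma$, and a set $W$ of weight $\theta$ with complement $T$, such that
$$\delta/4\le\theta\le9/16,\qquad|\alpha_T|\le(1-\theta+\delta\theta)m+N.\tag{8}$$

Let $\sigma=\rho/R$, and let $H$ be the part of the current polynomial $P$ of degree at most $m+1$. It is shift-invariant, because each homogeneous part of $P$ is. By (2), $\|H\|_\sigma\ge(1-1/R)\|P\|_\sigma$.

*Case 1: $p,q\ge2$.* Let $\lambda_i$ be the least element of $\{\frac12,\frac32,\dots\}$ that is at least $(1-\delta)m\omega_i$. Lemma 1, with degree bound $m+1$, gives $\alpha$ satisfying (3). For $U=\{i:\alpha_i>\lambda_i\}$, it also gives
$$\sum_{i\notin U}\alpha_i\le\frac{m+1}2+\frac{2(1-\delta)m+N}4\le(1-\delta/2)m+N.$$

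If $U$ has weight at least $\delta/4$, let $W$ be a minimal subset of $U$ with this property. Then $\theta\le\delta/4+1/2$ and $|\alpha_W|\ge(1-\delta)m\theta$, which gives (8).

Otherwise, add variables of the larger class to $U$ until the weight lies in $[\delta/4,\delta/2]$. This is possible because each has weight at most $\delta/4$. Call the resulting set $W$. The last display gives (8).

*Case 2: one class has a single variable,* say $q=1$. With $H^0=H|_{b_1=0}$, shift invariance gives $\|H\|_\sigma\le2^{m+1}\|H^0\|_\sigma$. Hence some $\alpha$ not involving $b_1$ satisfies (3). Let $W$ consist of the $\lfloor p/2\rfloor$ $a$-variables with the largest exponents. Then $1/3\le\theta\le1/2$ and $|\alpha_T|\le(1-\theta)(m+1)$, so (8) holds.

Since $\theta<1$, both classes remain nonempty. Their new sizes satisfy
$$(1-\theta)pq\le p'q'\le e^{-\theta}pq.$$
Lemma 2 and (8) let us continue at radius $\rho/R^2$, with $\kappa$ multiplied by $\exp(O(\delta\theta+1/\log R))$.

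**All steps.** We have $\sum\theta\le2\log S$, so there are at most $64\log^2S$ steps. If a step removes $i$ of the $a$-variables and $j$ of the $b$-variables, then
$$\delta\theta\le\delta_0\theta+4i/p^2+4j/q^2.$$
Summing gives $\sum\delta\theta\le\frac14+8\sum_{l\ge1}l^{-2}$. Thus $\kappa=O(d/S^2)$ throughout, with a constant independent of $\gamma$ and $K$.

The process stops with $2\le\max(p,q)<16$. Apply Lemma 2 once more, with a largest term of $H$ at radius $\sigma$, keeping two variables of the larger class and one of the other. After exchanging the classes and negating if necessary, we obtain a $(2,1,\rho)$-admissible polynomial of local degree $O(\gamma\log n)$.

The final radius is at least $nR^{-O(\log^2S)}=ne^{-O(\log^4S)}$, which exceeds $\sqrt n$ for large $K$. Fix $\gamma$ small enough for Lemma 3 to apply. Multiplying the norm bounds of Lemma 2 then gives, for the initial polynomial,
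$$\|P\|_{\rho_0}\le R^{O(d\log^2S)}\exp(\log^2n)\le n^{O(d)}.$$

**Removing shift invariance.** Let $P$ be any polynomial as in the lemma. For each integer $|s|\le\rho_0$, the polynomial $P_s(x)=P(x+(s-x_1)\mathbf 1)$ is shift-invariant and $(S,S,\rho_0)$-admissible. Hence $|P(x)|=|P_{x_1}(x)|\le n^{O(d)}$ at all integer points with $\|x\|_\infty\le\rho_0$. By (5) with $\sigma=\lfloor\rho_0/2\rfloor$, we get $\|P\|_n\le n^d\|P\|_\sigma\le n^{O(d)}$. The implied constant does not depend on $K$, so enlarging $K$ finishes the proof. ∎

## Appendix G: Proof of Lemma 5

We use two classical theorems [24, Chapters 10 and 11]. By Cartwright's theorem, an entire function of exponential type at most $1$ that is bounded by $A$ on $\mathbb Z$ is bounded by $O(A)$ on $\mathbb R$. By Bernstein's inequality, an entire function of type at most $\vartheta$ that is bounded by $A$ on $\mathbb R$ has derivative at most $\vartheta A$ in magnitude there.

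For a univariate polynomial $Q$ of degree at most $d$, Lagrange interpolation at the points $j\lfloor n/(4d)\rfloor$, $0\le j\le d$, gives
$$|Q(x)|\le\big(100\max(1,|x|/n)\big)^d\max_{j\in\mathbb Z,\ |j|\le n/4}|Q(j)|.\tag{9}$$

**Choosing a diagonal point.** Let $P$ be the approximating polynomial. For integers $-n\le r<n$, put
$$g(r)=G(r+1,r+1)-G(r,r)+2\epsilon\ \ge2\epsilon.$$
Applying (9) to $P(r+1,r+1)-P(r,r)$ shows that $\max g\le e^{5d}\max_{|r|\le n/4}g(r)$.

Let $\tau=20d/n$, and let $r_0$ maximize $g(r)e^{-\tau|r|}$. The preceding inequality forces $|r_0|\le n/2$. With $A=g(r_0)$, we have $g(r)\le Ae^{\tau|r-r_0|}$ for all $r$. In particular,
$$G(n,n)-G(-n,-n)\le2ne^{40d}A.$$
It suffices to prove that $A\le8\epsilon$.

**Crossing the diagonal.** Put $F(x)=P(r_0+x,r_0-x)$ and $Q(x)=F(x+1)-F(x)$. For an integer $|j|\le n/4$, the two values of $G$ corresponding to $Q(j)$ lie between the diagonal values at $r_0+|j|-2$ and $r_0+|j|+2$. Hence $|Q(j)|\le5Ae^{\tau|j|}$. For $|j|>n/4$, (9) gives $|Q(j)|\le5Ae^{5d}(400|j|/n)^d$.

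We cancel this growth with a standard product of sinc functions,
$$E(x)=\prod_{k=1}^{5d}\frac{\sin(e^2\tau x/k)}{e^2\tau x/k}.$$
It has exponential type $\vartheta=O(\tau\log n)=O(\gamma')$. On $\mathbb R$ it satisfies $|E|\le1$ and
$$|E(x)|\le\big(l/(e^2\tau|x|)\big)^l\qquad(1\le l\le5d).$$
Use $l=\lfloor\tau|j|\rfloor$ for $1/\tau\le|j|\le n/4$, and $l=5d$ for $|j|>n/4$. This shows that $|QE|\le40A$ on $\mathbb Z$.

For small $\gamma'$, the two cited theorems give $|(QE)'|=O(\vartheta A)$ and $|E(x)-1|\le\vartheta|x|$ on $\mathbb R$. Thus $Q(j)=Q(0)+O(\vartheta A)$ for integers $|j|\le2$. Decreasing $\gamma'$ if necessary,
$$F(2)+F(-2)-2F(0)=Q(1)+Q(0)-Q(-1)-Q(-2)\le A.$$
On the other hand, $G(r_0\pm2,r_0\mp2)\ge G(r_0+1,r_0+1)$. The left side is therefore at least $2(A-2\epsilon)-4\epsilon$. Hence $A\le8\epsilon$. ∎

## Appendix H: Proofs of Theorems 6–8

**The instances.** We realize pattern matrices [17] by codewords. Partition $\mathbb N_k$ into blocks, one for each codeword. For $x\in\mathbb H^{k\times t}$ and $y=(V,w)\in\mathbb N_t^k\times\mathbb H^k$, put $z_j=w_jx_{j,V_j}$.

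The code $h$ lists every entry of $x$ twice. The codeword of a block has $(w_j,w_j)$ against entry $(j,V_j)$ for each $j$ in that block, and $(1,-1)$ against every other entry. Its inner product with $h$ is twice the sum of $z$ over the block. For independent uniform $x$ and $y$, the vector $z$ is uniform, even conditionally on either $x$ or $y$.

**Claim.** *If $u_x$ and $v_y$ have Euclidean norm at most $1$, then $\mathbb E[\langle u_x,v_y\rangle\mid\text{block sums of }z]$ is uniformly within $t^{-d/2}$ of a polynomial of degree at most $d$ in the block sums.*

To see this, let $g(z)=\mathbb E[\langle u_x,v_y\rangle\mid z]$ and $V_I=\{(j,V_j):j\in I\}$. Taking Fourier coefficients of $u$ in $x$ and of $v$ in $w$ gives $\hat g(I)=\mathbb E_V\langle\hat u(V_I),\hat v_V(I)\rangle$. A fixed set of $i$ entries has the form $V_I$ with probability at most $t^{-i}$. By Cauchy–Schwarz and Parseval,
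$$\sum_{|I|>d}|\hat g(I)|\le\Big(\mathbb E_V\sum_{|I|>d}\|\hat u(V_I)\|^2\Big)^{1/2}\le t^{-d/2}.$$
Truncate $g$ at degree $d$ and average over permutations within blocks. By Minsky–Papert symmetrization [11, Proposition 2.6], the result is a polynomial of degree at most $d$ in the block sums. This proves the claim.

*Proof of Theorem 6.* Proposition 2, followed by Proposition 1 with $\epsilon=1/4$, gives the upper bound on length. The polynomial $P_1-P_2$ gives the upper bound on degree.

For the lower bounds, take $K$ from Lemma 4, $n=\lfloor B^{1/(2K+9)}\rfloor$, $t=n^{2K+6}$ and $d=\lfloor\gamma S^2\log n\rfloor$. The lemma applies when $K_0$ is large. Give class 1 $S$ blocks of size $2n$, with sums $2a_s$. Give class 2 $S$ blocks of size $2n+1$, with sums $2b_s+1$.

We have $B>4kt$. Pad to length $B$ with coordinates on which $h$ and these codewords equal $1$, while the codewords of all other classes equal $-1$. Class 1 then wins if $\max a>\max b$, and class 2 wins otherwise.

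Suppose that $u_x,v_y$ have norm at most $1$, and that $\langle u_x,v_y\rangle$ is positive when class 1 wins and negative otherwise. Let $P$ be the polynomial supplied by the claim, written in $(a,b)$. Then $t^{d/2}P$ is $(S,S,n)$-admissible. By Lemma 4, $|P|\le t^{-d/2}2^dn^{Kd}$ at all attainable $(a,b)$. The sign of $\langle u_x,v_y\rangle$ depends only on $(a,b)$, so
$$\mathbb E|\langle u_x,v_y\rangle|\le t^{-d/2}(1+2^dn^{Kd})\le n^{-d}.\tag{10}$$

A real re-encoding of length $D$ supplies vectors $u_x=h'$ and $v_y=\mu'_1-\mu'_2$ with these signs. We may assume $D<2^{kt}$, since $2^{kt}\ge n^d$. Perturb the $u_x$, preserving signs, so that any $D$ of them are linearly independent. Forster's theorem [16] states that there is then an invertible matrix $L$ for which the unit vectors $Lu_x/\|Lu_x\|$ have average outer product $I/D$.

Use these vectors in place of $u_x$, and the normalized vectors $L^{-T}v_y$ in place of $v_y$. The signs are unchanged, and
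$$\mathbb E|\langle u_x,v_y\rangle|\ge\mathbb E\langle u_x,v_y\rangle^2=1/D.$$
By (10), $D\ge n^d=B^{\Omega(S^2\log B)}$.

For the degree, fix $y$ and the unselected entries of $x$. A polynomial in $h$ of degree at most $d$ with the required signs would symmetrize to a nonzero polynomial in $(a,b)$, all of whose positive multiples are admissible. This contradicts Lemma 4. ∎

*Proof of Theorem 7.* (i) Take the re-encoding above, of length $B'$. Its bits are products of at most $d=O(S^2\log B)$ original bits. Apply Proposition 4 with $\epsilon=1/(4B')$ to each of them. Use the resulting functions $\operatorname{sgn}g$ as new bits. Each inherits the codeword entry of the bit it replaces, multiplied by its own sign $\pm$. After scaling by $\epsilon'$, every inner product changes by at most $1/4$, so winners are preserved. The total length is $B^{O(S^2\log B)}$.

(ii) Enlarge $K_0$ and take the instance from the proof of Theorem 6 with length $B_1=\lfloor\sqrt B\rfloor$. Let $\mathcal X$ be the set of its pairs $(h,\mathcal M)$, viewed as vectors of signs. For every codeword $\mu_i$ and position $b$, use two copies of each of the linear bits
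$$\operatorname{sgn}(h_b+\mu_{i,b}-1),\qquad\operatorname{sgn}(-h_b-\mu_{i,b}-1).$$
Their arguments have magnitude $1$ or $3$, and the two bits sum to $h_b\mu_{i,b}-1$.

Define a fixed codeword $i$ to be $(1,1)$ on the duplicated bits belonging to $i$, and $(1,-1)$ on all other duplicated bits. Its inner product with the new code is $2(\langle h,\mu_i\rangle-B_1)$. This fixed model thus has the same winners as the instance. It has $4CSB_1\le B$ bits, and we pad it with constant bits.

Suppose that a single-codeword model with $B'$ linear bits has the same winners. Half the difference between its scores for classes 1 and 2 has the form
$$\sum_{j\le B'}\varepsilon_j\operatorname{sgn}\big(\phi_j(h)-\psi_j(\mathcal M)\big),\qquad\varepsilon_j\in\{0,\pm1\}.$$
This sum has the correct sign and magnitude at least $1$.

For each $j$, replace the values of $\phi_j$ and $\psi_j$ by their ranks in the union of their ranges. These ranks have $B$ binary digits. The indicator of $\phi_j<\psi_j$ is a sum, over the $B$ digit positions, of the indicator that the preceding digits agree and the current digits are $0$ and $1$. Each summand is an inner product of two vectors of norm at most $1$, indexed by prefixes.

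The displayed sum therefore equals $\langle u_x,v_y\rangle$ for vectors with $\|u_x\|^2,\|v_y\|^2\le(2B+1)B'$. After normalization, (10) gives $(2B+1)B'\ge n^d=B^{\Omega(S^2\log B)}$. ∎

*Proof of Theorem 8.* Let $P$ be as in Proposition 3. Distinct inner products in $\mathbb H^B$ differ by at least $2$. Thus $\max a>\max\tilde a$ implies
$$P(a)-P(\tilde a)\ge e^{-\tau B}\big((1-\tfrac\tau2)e^{2\tau}-1-\tfrac\tau2\big)\ge\tfrac\tau2e^{-\tau B}.$$
Proposition 1, applied to $P$ with $\epsilon=\tau e^{-\tau B}/8$, gives a ranking-preserving re-encoding of length $2^{O(B/\log B)}$.

For the lower bound, take $t=\lceil e^{86}\rceil$, $n=\lfloor B/(8t)\rfloor$ and $d$ as in Lemma 5. Use two blocks of size $2n$, with sums $2a$ and $2b$, and pad all words with ones. Each $y$ now describes one class. Repeat a codeword if $S>2$. Call $\max(a,b)$ the *level* of $(x,y)$.

A real re-encoding of length $D$ gives a score matrix in which, within each row $x$, a higher level has a strictly higher score. Subtract from each row one of its entries of level $0$. Then scale the row to have maximum magnitude $1$. The resulting matrix $A$ has rank $r\le D+1$.

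Choose $r$ columns spanning a parallelepiped of maximal volume. By Cramer's rule, every column is a combination of them with coefficients in $[-1,1]$. Consequently, $A_{xy}=\langle u_x,v_y\rangle$ for vectors of norm at most $\sqrt r$. Also, every row has an entry of magnitude at least $1/r$ in a chosen column.

For uniform $x$, some chosen column has level $\pm n$ with probability at most $3r4^{-n}$. We may assume that this is at most $1/2$, since otherwise the bound already holds. In each of the remaining rows, every entry of level $n$ exceeds every entry of level $-n$ by at least $1/r$.

Let $G(a,b)=\mathbb E[A_{xy}\mid a,b]$. Since $x$ is independent of $(a,b)$, the function $G$ has the monotonicity required by Lemma 5, and $G(n,n)-G(-n,-n)\ge1/(2r)$. By the claim, $G$ is within $rt^{-d/2}$ of a polynomial of degree at most $d$. Lemma 5 yields
$$\frac1{2r}\le e^{41d}\,r\,t^{-d/2}\le re^{-2d}.$$
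Hence $D+1\ge e^d/\sqrt2=2^{\Omega(B/\log B)}$. ∎
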